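# The Exact Number of Rollouts for Iterative Learning Control of Linear Systems with Unmodeled Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative learning control (ILC) can succeed with a model that is too inaccurate for any robust feedback controller. We determine how much modeling error each trial buys. The model is a bounded, stabilizable, possibly time-varying linear system with $n$ states. The true plant is stabilizable and differs from the model by an unknown causal linear operator of norm at most $\epsilon$. Rollouts are noise-free and learners are deterministic.

From the model alone we define margins $\epsilon_1\le\dots\le\epsilon_{n+1}=\epsilon_{n+2}=\cdots$. If $\epsilon<\epsilon_N$, then $N$ full rollouts and a horizon-independent amount of short experiments give a cost within a constant factor of the optimum. If $\epsilon>\epsilon_N$, no learner achieves this with the same resources, even with nonlinear feedback. The lower bound uses modeling errors with memory.

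For a time-invariant model, $\epsilon_1$ is the $H_\infty$ robustness margin. When $\epsilon_k<\epsilon<\epsilon_{k+1}$, the optimal number of training steps at horizon $H$ is $(k+1)H+O(1)$, and $k$ is the number of negative eigenvalues of a Riccati solution. This advantage depends on exact repetition: one disturbance that was absent in training brings the margin back to $\epsilon_1$ for any $o(H)$ rollouts.

## 1 Introduction

ILC improves a control sequence by trying it on the real system and correcting it with an approximate model (Arimoto et al., 1984; Abbeel et al., 2006; Agarwal et al., 2021). Vemula, Sun, Likhachev and Bagnell (2021) asked why this works under large modeling errors. For the finite horizon linear quadratic regulator (LQR), they compared the limit of ILC with optimal control on the misspecified model (MM). In their experiments ILC keeps the cost bounded at error levels where MM diverges. They closed by asking for which errors ILC is preferable to robust control, and for which errors the reverse holds.

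Earlier results do not give this boundary. Robust convergence analyses provide sufficient conditions for particular updates (Liao-McPherson et al., 2022). Causal linear ILC is known to be equivalent to feedback (Goldsmith, 2002; Verwoerd et al., 2006), which leaves noncausal updates open. Work on learning to stabilize relates the amount of data to the intrinsic dimension, the number of unstable modes, or the controllability structure (Werner and Peherstorfer, 2022; Hu et al., 2022; Peregudin and Dinh, 2026). That work concerns finite-dimensional time-invariant plants, which a bounded amount of noise-free data can identify. With time-varying unmodeled dynamics, identification takes a number of rollouts that grows with the horizon. Lower bounds for matrix problems with only forward products (Dereziński et al., 2026; Halikias et al., 2026) are related, but have no causal structure.

We answer the question for linear plants, in terms of whether the cost stays within a horizon-independent factor of the optimum. The first contribution is an algorithm for stabilizable plants. After some short initial experiments, $N$ noise-free rollouts can implement a controller that is causal up to a term of rank $N-1$. With the best such controller, the tolerable error rises from the first min-max value of a block tridiagonal matrix to the $N$th.

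The second contribution is a matching lower bound for every bounded stabilizable model and every $N$. It covers all deterministic learners, including those that adapt within and across rollouts and use feedback in the final run. The hard plants are linear and uniformly stabilizable, and their errors have memory.

The third contribution is the reverse direction. For a time-invariant model, if the final run contains one disturbance that training did not, then $o(H)$ rollouts tolerate no more error than robust control does.

Several ingredients have known sources. Glover (1986) expressed the robust stabilization margin through a Hankel singular value. Adamjan, Arov and Krein (1971) showed that allowing $k$ unstable poles replaces the first Hankel singular value by the $(k+1)$th. We use a finite matrix form of this fact, which extends the distance formula of Arveson (1975) and is due to Johnson and Rodman (1984) and Gohberg et al. (1992). We include its proof. Small gain theorems with unstable modes appear in Padoan et al. (2019), and a separate solve for a few unstable directions appears in Shroff and Keller (1993). Destabilizing perturbations built from delayed rank-one terms are standard (Shamma, 1994). To our knowledge, the correspondence between rollouts and spectral values, and the lower bound across adaptive trials, are new.

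## 2 Problem Setup

The model is a sequence $\hat A_t\in\mathbb R^{n\times n}$, $\hat B_t\in\mathbb R^{n\times d}$ for $t\ge0$, with $d\ge1$. At horizon $H$, a trajectory is a vector $z=(z_0,\dots,z_H)$ with $z_t=(x_t,u_t)$ for $t<H$ and $z_H=x_H$. Its residual under the model is

$$(Lz)_t=x_{t+1}-\hat A_tx_t-\hat B_tu_t,\qquad 0\le t<H .$$

We call the indices of a trajectory *times* and those of a residual *rows*. A subscript such as $z_{<t}$ sets all other entries to zero. Norms are Euclidean or induced.

The true plant starts from a known $x_0$ and obeys

$$Lz=\Delta z+f,\qquad \|\Delta\|\le\epsilon . \tag{1}$$

The disturbance $f$ is unknown and is the same in every run. The modeling error $\Delta$ is unknown, linear and *causal*, meaning that $(\Delta z)_t$ depends only on $z_0,\dots,z_t$. Vemula et al. consider $f=0$ and $(\Delta z)_t=(A_t-\hat A_t)x_t+(B_t-\hat B_t)u_t$. That is the memoryless case of (1), with $\epsilon=(\epsilon_A^2+\epsilon_B^2)^{1/2}$. As is usual in robust control, (1) also allows unmodeled states.

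The cost is

$$V(z)=\sum_{t<H}\left(x_t^TQx_t+u_t^TRu_t\right)+x_H^TQ_fx_H ,$$

and $V^\star$ is its minimum over the trajectories of the true plant from $x_0$.

### 2.1 Control with and without Rollouts

A *learner* is a deterministic rule that knows the model, the cost, $H$, $x_0$, $\epsilon$ and the bound $\Gamma$ defined below. It performs finitely many rollouts from $x_0$, observes the states exactly, and may stop a rollout early. It then performs one *test run* of length $H$, whose cost we denote by $V$. Every input, including those of the test run, may depend on everything observed so far. Rollouts incur no cost.

MM and robust feedback controllers are learners with no rollouts. The ILC algorithm of Vemula et al., with any deterministic step size and stopping rule, is a learner whose runs are open loop.

### 2.2 The Margins of a Model

For a finitely supported sequence $\mu=(\mu_s,\mu_{s+1},\dots)$ in $\mathbb R^n$, define

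$$\mathcal J_s(\mu)=\|(L^T\mu)_{>s}\|^2=\sum_{t>s}\left(\|\mu_{t-1}-\hat A_t^T\mu_t\|^2+\|\hat B_t^T\mu_t\|^2\right).$$

Here any horizon beyond the support of $\mu$ may be used. The matrix of this form is block tridiagonal. Its inverse gives the least energy needed to absorb a disturbance when the inputs up to time $s$ are zero and the later inputs know the whole disturbance. Set

$$\lambda_j(s)=\inf_{\dim M=j}\ \max_{\mu\in M,\ \|\mu\|=1}\mathcal J_s(\mu),\qquad \epsilon_j=\liminf_{s\to\infty}\sqrt{\lambda_j(s)} ,$$

where $M$ ranges over subspaces of such sequences. We call $\epsilon_j$ the *$j$th margin*. For a time-invariant model, $\lambda_j(s)$ does not depend on $s$.

### 2.3 Assumptions

**Assumption 1.** The matrices $Q,R,Q_f$ are positive definite, and $\ell=1+\sup_t\|[\hat A_t\ \hat B_t]\|$ is finite.

Thus $\|L\|\le\ell$. We write $\kappa$ for the condition number of $\operatorname{diag}(Q,R,Q_f)$.

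A plant is *$\Gamma$-stabilizable* if for every $g$ there is a $z$ with $x_0=0$, $(L-\Delta)z=g$ and $\|z\|\le\Gamma\|g\|$. The stability assumption of Vemula et al., $\|A_t+B_tK_t^\star\|\le1-\delta$, implies this with $\Gamma=(1+\max_t\|K_t^\star\|)/\delta$.

**Assumption 2.** The model, that is, the plant with $\Delta=0$, is $\hat\Gamma$-stabilizable for some $\hat\Gamma$ independent of $H$.

Both assumptions hold throughout. We need no sign condition relating the true and modeled input matrices.

## 3 Main Results

The margins take at most $n+1$ values (proof in Appendix A). Let $\tau_s$ be the infimum of $\|L^T\mu\|/\|\mu\|$ over nonzero finitely supported $\mu$ on $[s,\infty)$. This is nondecreasing in $s$, and we put $\tau=\lim_s\tau_s\le\ell$.

**Proposition 1.** *We have $\epsilon_1\le\dots\le\epsilon_n\le\epsilon_{n+1}=\epsilon_{n+2}=\dots=\tau$. For a time-invariant model, $\tau=\min_{|\zeta|=1}\sigma_{\min}[\zeta I-\hat A\ \ \hat B]$.*

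**Results for iterative learning control.** Algorithm 1 combines feedback within each trial with a feedforward signal that has $N-1$ free parameters.

> **Algorithm 1.** Input: a number of rollouts $N$, a window length $T<H$, and a level $\alpha>\epsilon$.
>
> 1. Run $dT+1$ rollouts of length $T$, with inputs $0,e_1,\dots,e_{dT}$. They determine the affine set of all $z$ that start at $x_0$ and satisfy (1) in the rows $t<T$. Write it as $z^b+\mathcal V$ with $z^b\perp\mathcal V$.
> 2. Compute the maps $\Theta_{\rm fb},F,G$ of Lemma 10. The map $\Theta_{\rm fb}$ is causal, and $F$ has $N-1$ columns.
> 3. For each $p\in\{0,e_1,\dots,e_{N-1}\}$, run a full rollout. At time $t$, apply the input $u_t$ of $z^b+Fp+\Theta_{\rm fb}w$, where $w=(Lz-Lz^b)_{\ge T}$ is the measured residual. Record $z(p)$ and $w(p)$.
> 4. Extend $z(\cdot)$ and $w(\cdot)$ affinely, solve $p=Gw(p)$, and return the inputs of $z(p)$.

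If $H\le T$, step 1 with length $H$ identifies the plant, and we return the optimal inputs. The guarantee is proved in Appendix C.

**Theorem 2.** *Let $N\ge1$ and $\epsilon<\alpha<\epsilon_N$. There is a constant $C$, depending only on the model, $N$, $\epsilon$ and $\alpha$, with the following property. For every $\Gamma\ge2$, every $H$, and every $\Gamma$-stabilizable plant (1), Algorithm 1 with $T=\lceil C\log\Gamma\rceil$ returns an open-loop control with*

$$V\le\kappa\,\frac{\alpha^2(\ell+\epsilon)^2}{(\alpha+\epsilon)(\alpha-\epsilon)^3}\,V^\star .$$

*If $N=1$, the feedback of step 3 can serve directly as the test run.*

The factor does not depend on $H$, $\Gamma$, $x_0$ or $f$.

**Results for arbitrary learners.** The margin $\epsilon_N$ cannot be improved (proof in Appendix D).

**Theorem 3.** *Let $N\ge1$ and $\epsilon>\epsilon_N$. There are constants $c>0$ and $\Gamma_0$, and times $t_0<t_1<\cdots$, with the following property. Let $H\ge t_{i+m}$ and $x_0\ne0$. Consider any learner that uses at most $N$ rollouts longer than $t_i$, and any number of other rollouts. Then some $\Gamma_0$-stabilizable plant (1) with $f=0$ forces*

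$$V\ge c\exp(c\sqrt m)\,V^\star .$$

*The constants and times depend only on the model, the cost, $N$ and $\epsilon$, and $\Gamma_0$ does not depend on $N$. For a time-invariant model, the times form an arithmetic progression.*

For time-invariant models, the two theorems determine the sample complexity up to an additive constant (proof in Appendix A).

**Corollary 4.** *Let the model be time invariant, and let $\epsilon$ differ from every $\epsilon_j$. Put $k=\#\{j:\epsilon_j<\epsilon\}$, and fix sufficiently large $\Gamma$ and $K$. Let $S(H)$ be the least total number of rollout steps with which a learner guarantees $V\le KV^\star$ on all $\Gamma$-stabilizable plants (1). Then:*

- *$S(H)=0$ if $k=0$;*
- *$|S(H)-(k+1)H|$ is bounded in $H$ if $1\le k\le n$;*
- *$S(H)/H\to\infty$ in the remaining case $k=\infty$.*

So the first full rollout does not enlarge the tolerable error. Each of the next $n$ rollouts advances it by exactly one margin. No fixed number of further rollouts advances it again.

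**Results for disturbances that do not repeat.** Suppose now that a vector $\eta\in\mathbb R^n$ is added to $f_0$ in the test run only. The learner may even know $\eta$. The next theorem is proved in Appendix D.

**Theorem 5.** *Let $\epsilon>\epsilon_1$, and take the times $t_i$ and the constant $\Gamma_0$ of Theorem 3 for one rollout. There are $c,C>0$, depending only on the model, the cost and $\epsilon$, with the following property. Let $N\ge1$, $H\ge t_{i+m}$ and $\eta\neq0$. For every learner with at most $N$ rollouts longer than $t_i$, some $\Gamma_0$-stabilizable plant (1) with $f=0$ forces*

$$V\ge c\|\eta\|^2\exp\left(c\sqrt{m/N}\right),$$

*while the optimal cost of that plant with the disturbance $\eta$ is at most $C(\|x_0\|^2+\|\eta\|^2)$.*

For a time-invariant model and fixed $\eta$, the cost ratio therefore diverges whenever $\epsilon>\epsilon_1$ and $N=o(H)$. When $\epsilon<\epsilon_1$, the learner of Corollary 4 uses no rollouts, so its guarantee covers disturbances that do not repeat.

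## 4 Interpreting the Margins

The models in this section are time invariant.

**Robust control.** By Arveson's formula, $1/\epsilon_1$ is the optimal state feedback $H_\infty$ gain from the residual to $(x,u)$. The case $k=0$ of Corollary 4 is thus the classical small gain regime. Beyond it, the count can be read from an $n\times n$ matrix (proof in Appendix A).

**Proposition 6.** *Let $\epsilon<\tau$. The recursion*

$$Y_1=(1-\epsilon^2)I,\qquad Y_{h+1}=(1-\epsilon^2)I-\hat A^T(Y_h+\hat A\hat A^T+\hat B\hat B^T)^{-1}\hat A$$

*is well defined and decreases to a limit $Y$. The number of negative eigenvalues of $Y$ equals $\#\{j:\epsilon_j<\epsilon\}$.*

A negative eigenvalue of $Y$ shows that the robust design problem is infeasible. The number of negative eigenvalues tells us how many rollouts overcome this.

**Weakly controlled systems.** Take a scalar model with $|\hat a|<\hat a^2+\hat b^2$. Minimizing each term of $\mathcal J_0$ over $\mu_t$ gives $\mathcal J_0(\mu)\ge\hat b^2\|\mu\|^2/(\hat a^2+\hat b^2)$. Truncations of $\mu_t=(\hat a/(\hat a^2+\hat b^2))^t$ approach equality. Hence

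$$\epsilon_1=\frac{|\hat b|}{\sqrt{\hat a^2+\hat b^2}},\qquad \epsilon_2=\sqrt{(|\hat a|-1)^2+\hat b^2}.$$

For $\hat a=2$ and $\hat b=0.1$, robust control tolerates an error of about $0.05$, and Algorithm 1 with two full rollouts tolerates about $1.005$. The ratio is unbounded as $\hat b\to0$. The larger ball contains plants with the opposite input sign, and also unstabilizable plants. Theorem 2 covers all of its $\Gamma$-stabilizable members.

**Decoupled modes.** For $\hat A=2I$ and $\hat B=\operatorname{diag}(\hat b_1,\dots,\hat b_n)$ with $0<\hat b_1<\dots<\hat b_n$, the first $n$ margins are $\hat b_j/(4+\hat b_j^2)^{1/2}$, and $\tau>1$. Every count from $2$ to $n+1$ then occurs on an interval of errors.

**Highly damped systems.** For $\hat A=0$ we get $\epsilon_1=\dots=\epsilon_n=1$ and $\tau^2=1+\lambda_{\min}(\hat B\hat B^T)$. If the model is underactuated, no fixed number of rollouts improves on robust control. If it is fully actuated, the improvement comes all at once with rollout $n+1$. In particular, $k$ is not the number of unstable modes of the model.

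## 5 Discussion

For a time-invariant model and the errors (1), the comparison between ILC and robust control has three regimes. Below $\epsilon_1$, feedback alone keeps the cost ratio bounded. Between $\epsilon_1$ and $\tau$, learning is necessary, and a number of rollouts that we can compute from the model suffices for exactly repeated tasks. Above $\tau$, no fixed number of rollouts suffices.

The results have several limits. The upper bound includes the memoryless errors of Vemula et al., but the lower bounds use errors with memory, and we do not claim them for the smaller class. Algorithm 1 relies on exact observations and arithmetic, and its training trajectories can be very large. We have not optimized the factor in Theorem 2 or the exponent in Theorem 3, and we do not treat the boundary $\epsilon=\epsilon_N$. The exact count for randomized learners remains open.

## References

- P. Abbeel, M. Quigley, A. Y. Ng. Using inaccurate models in reinforcement learning. ICML, 2006.
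- V. M. Adamjan, D. Z. Arov, M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sbornik* 15, 1971.
- N. Agarwal, E. Hazan, A. Majumdar, K. Singh. A regret minimization approach to iterative learning control. ICML, 2021.
- S. Arimoto, S. Kawamura, F. Miyazaki. Bettering operation of robots by learning. *J. Robotic Systems* 1, 1984.
- W. Arveson. Interpolation problems in nest algebras. *J. Functional Analysis* 20, 1975.
- M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- K. Glover. Robust stabilization of linear multivariable systems: relations to approximation. *Int. J. Control* 43, 1986.
- I. Gohberg, L. Rodman, T. Shalom, H. J. Woerdeman. Bounds for eigenvalues and singular values of matrix completions. *Linear and Multilinear Algebra* 33, 1992.
- P. B. Goldsmith. On the equivalence of causal LTI iterative learning control and feedback control. *Automatica* 38, 2002.
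- D. Halikias, M. E. Hochstenbach, A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
- Y. Hu, A. Wierman, G. Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. NeurIPS, 2022.
- C. R. Johnson, L. Rodman. Inertia possibilities for completions of partial Hermitian matrices. *Linear and Multilinear Algebra* 16, 1984.
- D. Liao-McPherson, E. C. Balta, A. Rupenyan, J. Lygeros. On robustness in optimization-based constrained iterative learning control. arXiv:2203.05291, 2022.
- A. Padoan, F. Forni, R. Sepulchre. The $\mathcal H_{\infty,p}$ norm as the differential $\mathcal L_{2,p}$ gain of a $p$-dominant system. arXiv:1909.12202, 2019.
- A. Peregudin, N. T. Dinh. Minimal experiments for robust stabilization: information, spectral geometry, and duration. arXiv:2610.02187, 2026.
- J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Trans. Automatic Control* 39, 1994.
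- G. M. Shroff, H. B. Keller. Stabilization of unstable procedures: the recursive projection method. *SIAM J. Numerical Analysis* 30, 1993.
- A. Vemula, W. Sun, M. Likhachev, J. A. Bagnell. On the effectiveness of iterative learning control. arXiv:2111.09434, 2021.
- M. Verwoerd, G. Meinsma, T. de Vries. On admissible pairs and equivalent feedback: Youla parameterization in iterative learning control. *Automatica* 42, 2006.
- S. W. R. Werner, B. Peherstorfer. On the sample complexity of stabilizing linear dynamical systems from data. arXiv:2203.00474, 2022.

## Appendix A. General Results

**Proof of Proposition 1.** The margins are nondecreasing by definition. Any $(n+1)$-dimensional space of sequences on $[s,\infty)$ contains a unit vector with $\mu_s=0$. For this vector, $\mathcal J_s(\mu)=\|L^T\mu\|^2\ge\tau_{s+1}^2$. Hence $\epsilon_{n+1}\ge\tau$.

Conversely, fix $j$, $s$ and $\delta>0$. Choose $j$ unit vectors on $[s,\infty)$ with $\|L^T\mu\|\le\tau+\delta$, placed so far apart that their images under $L^T$ have disjoint supports. Their span shows that $\lambda_j(s)\le(\tau+\delta)^2$. Hence $\epsilon_j\le\tau$ for every $j$.

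For a time-invariant model, $L^T$ is a convolution operator, and the formula for $\tau$ follows from Parseval's identity. ∎

**Proof of Proposition 6.** Consider the form $\mathcal J_0(\mu)-\epsilon^2\|\mu\|^2$ on sequences supported on $[0,h)$. On the subspace $\mu_0=0$, it is at least $(\tau^2-\epsilon^2)\|\mu\|^2$. Its minimum over $\mu_1,\dots,\mu_{h-1}$ therefore exists and has the form $\mu_0^TY_h\mu_0$. The matrices $Y_h$ decrease with $h$. They are bounded below, since the only term coupling $\mu_0$ to the rest is $-2\mu_1^T\hat A\mu_0$.

Minimizing first over $\mu_2,\dots,\mu_h$ gives

$$\mu_0^TY_{h+1}\mu_0=\min_{\mu_1}\left\{\|\mu_0-\hat A^T\mu_1\|^2+\|\hat B^T\mu_1\|^2+\mu_1^TY_h\mu_1\right\}-\epsilon^2\|\mu_0\|^2 .$$

The expression in braces is strictly convex in $\mu_1$, by the positivity just noted. This gives the recursion.

As a Schur complement of a positive definite block, $Y_h$ has as many negative eigenvalues as the whole form. For large $h$, this number is $\#\{j:\epsilon_j<\epsilon\}$. Since $Y_h$ decreases to $Y$, it is also the number of negative eigenvalues of $Y$. ∎

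**Proof of Corollary 4.** Let $1\le k\le n$. Theorem 2 with $N=k+1$ gives $S(H)\le(k+1)H+T(dT+1)$.

For the lower bound, apply Theorem 3 with $N=k$. Fix $m$ with $c\exp(c\sqrt m)>K$, and let $i$ be the largest index with $t_{i+m}\le H$. Then $H-t_i$ is bounded. A learner with at most $(k+1)t_i$ steps has at most $k$ rollouts longer than $t_i$, so it fails. Thus $S(H)>(k+1)t_i$. If $k=\infty$, the same argument applies to every $N$, with a common $\Gamma_0$.

If $k=0$, choose $\epsilon<\alpha<\epsilon_1$. Then $\lambda_1(s)>\alpha^2$ for all $s\ge0$. The case $s=0$ says that every residual $w\ne0$ equals $Lv$ for some $v$ with $v_0=0$ and $\alpha\|v\|<\|w\|$. This is the conclusion of Lemma 9 for $T=0$. The rest of Appendix C then applies with $T=0$ and $N=1$, and no rollout is needed. ∎

## Appendix B. Helpful Lemmas

The first lemma is the one-step case of the completion results of Johnson and Rodman (1984) and Gohberg et al. (1992).

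**Lemma 7.** *Suppose the symmetric matrices $S_1=\begin{bmatrix}A&B\\B^T&C\end{bmatrix}$ and $S_2=\begin{bmatrix}C&D\\D^T&E\end{bmatrix}$ each have at most $k$ nonpositive eigenvalues. Then for some $X$ the same is true of*

$$\begin{bmatrix}A&B&X\\B^T&C&D\\X^T&D^T&E\end{bmatrix}.$$

*Proof.* Subtract $\delta I$, where $\delta>0$ is smaller than every positive eigenvalue of $S_1$, $S_2$ and $C$. These three matrices become invertible and keep their numbers of nonpositive eigenvalues. It suffices to complete the shifted matrix, since adding $\delta I$ back only raises eigenvalues.

Let $C$ have $\nu$ negative eigenvalues. The Schur complement of $C$ in the full matrix is $\begin{bmatrix}A'&X'\\X'^T&E'\end{bmatrix}$, where $X'$ is free. The blocks $A'$ and $E'$ are invertible, with $p$ and $q$ negative eigenvalues, and $p,q\le k-\nu$. After a congruence they are diagonal with entries $\pm1$.

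Pair $\min(p,q)$ negative entries of $A'$ with negative entries of $E'$. Put a $2$ in the corresponding positions of $X'$, and zeros elsewhere. Each pair forms a block with eigenvalues $1$ and $-3$. The completed matrix is then invertible and has $\nu+\max(p,q)\le k$ negative eigenvalues. ∎

The second lemma says that an online player cannot keep a vector of adversarial signs close to a bounded part of a low-dimensional subspace.

**Lemma 8.** *For each $\beta>1$ there is $C_1\ge2$ with the following property. Let $N\ge1$, $\Lambda\ge2$ and $q\ge C_1N\log\Lambda$. Let $U\subset\mathbb R^q$ be a subspace of dimension at most $N$. For $\sigma\in\{\pm1\}^q$, let $Y=\sigma+y(\sigma)$, where $y_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Then for some $\sigma$,*

$$\|Y\|>\Lambda\sqrt q\qquad\text{or}\qquad\operatorname{dist}(Y,U)\ge\sqrt{q/\beta}.$$

*Proof.* Choose $\delta\in(0,1)$ with $\sqrt{1-\delta}-\delta\ge\beta^{-1/2}$, and draw $\sigma$ uniformly. For every real $r$,

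$$\mathbb E\,e^{-(\sigma_j+r)^2/2}=e^{-(1+r^2)/2}\cosh r\le e^{-1/2}.$$

Conditioning successively gives $\mathbb E\,e^{-\|Y-y^0\|^2/2}\le e^{-q/2}$ for each fixed $y^0$. By Markov's inequality, $\|Y-y^0\|^2\le(1-\delta)q$ has probability at most $e^{-\delta q/2}$.

The ball of radius $\Lambda\sqrt q$ in $U$ has a $\delta\sqrt q$-net with at most $(1+2\Lambda/\delta)^N$ points. For large $C_1$, a union bound gives a $\sigma$ for which $Y$ is farther than $\sqrt{(1-\delta)q}$ from every net point. If $\|Y\|\le\Lambda\sqrt q$, the projection of $Y$ onto $U$ lies in the ball. Then $\operatorname{dist}(Y,U)\ge(\sqrt{1-\delta}-\delta)\sqrt q$. ∎

## Appendix C. Iterative Learning Control Results

Fix $\epsilon<\alpha<\alpha'<\epsilon_N$. By Proposition 1, there is $T_1\ge1$ such that

$$\tau_{T_1}\ge\alpha'\qquad\text{and}\qquad\lambda_N(s)>\alpha^2\ \text{ for all }s\ge T_1. \tag{2}$$

Take $T_1\le T<H$. The subspace found in step 1 is

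$$\mathcal V=\{v:\ x_0(v)=0,\ ((L-\Delta)v)_{<T}=0\},$$

where $x_0(v)$ is the initial state of $v$. It is known to the learner, because it is determined by the response of $x_1,\dots,x_T$ to $u_0,\dots,u_{T-1}$. Let $\mathcal W$ be the space of residuals supported on the rows $[T,H)$. For $v\in\mathcal V$, put

$$\mathcal Lv=(Lv)_{\ge T},\qquad \mathcal Dv=(\Delta v)_{\ge T},\qquad [v]^2=\|v\|^2-\alpha^{-2}\|(Lv)_{<T}\|^2 .$$

Since $(Lv)_{<T}=(\Delta v)_{<T}$ on $\mathcal V$, we have

$$[v]^2\ge(1-\epsilon^2/\alpha^2)\|v\|^2,\qquad \|\mathcal Dv\|^2\le\epsilon^2\|v\|^2-\|(Lv)_{<T}\|^2\le\epsilon^2[v]^2. \tag{3}$$

Thus $[\cdot]$ is a Euclidean norm on $\mathcal V$ that the learner can compute.

The first lemma shows that, once the initial window is known, a controller with full preview has gain below $1/\alpha$.

**Lemma 9.** *Let the plant be $\Gamma$-stabilizable with $\Gamma\ge2$, and let $T=\lceil C\log\Gamma\rceil$ with $C$ sufficiently large. Then every nonzero $w\in\mathcal W$ equals $\mathcal Lv$ for some $v\in\mathcal V$ with $\alpha[v]<\|w\|$.*

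*Proof.* Let $L_1$ consist of the rows $[T_1,H)$ of $L$. By (2), $L_1L_1^T\succeq\alpha'^2I$, so $\|L_1^\dagger\|\le1/\alpha'$. Given a nonzero $w'\in\mathcal W$, solve

$$g=(\Delta L_1^\dagger g)_{[T_1,T)}+w' .$$

The right side is a contraction in $g$. The solution is therefore unique, linear in $w'$, and nonzero. Put $\mu=(L_1L_1^T)^{-1}g$ and $z=L^T\mu=L_1^\dagger g$. Then $\|z\|\le\|g\|/\alpha'$ and $\|\mu\|\le\|g\|/\alpha'^2$.

The vector $z$ is supported on times at least $T_1$. So $(L-\Delta)z$ vanishes in all rows below $T$ except row $T_1-1$, where it equals $x_{T_1}=-\hat A_{T_1}^T\mu_{T_1}$. We show that this defect is exponentially small.

Fix $T_1<t\le T$ and let $\nu=\mu_{<t}$. The vector $L^T\nu$ agrees with $z$ before time $t$, equals $(\mu_{t-1},0)$ at time $t$, and vanishes afterwards. Since $x_t=\mu_{t-1}-\hat A_t^T\mu_t$,

$$\langle L^T\nu,z\rangle=\|L^T\nu\|^2-\langle\mu_{t-1},\hat A_t^T\mu_t\rangle .$$

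On the other hand, $Lz=\Delta z$ on the support of $\nu$. Causality and (2) then give

$$\langle L^T\nu,z\rangle=\langle\nu,\Delta z\rangle\le\epsilon\|\nu\|\,\|z_{<t}\|\le\frac{\epsilon}{\alpha'}\|L^T\nu\|^2 .$$

Combining the two displays with $\|L^T\nu\|\ge\alpha'\|\nu\|$ yields

$$\|\mu_t\|\ge c_1\|\mu_{<t}\|,\qquad c_1=\alpha'(\alpha'-\epsilon)/\ell .$$

Hence $\|\mu_{\le t}\|^2\ge(1+c_1^2)\|\mu_{<t}\|^2$. Iterating over $t$,

$$\|x_{T_1}\|\le\ell\,\alpha'^{-2}(1+c_1^2)^{-(T-T_1)/2}\|g\| .$$

Let $\zeta$ be the minimum norm vector with $x_0(\zeta)=0$ for which $(L-\Delta)\zeta$ equals $x_{T_1}$ in row $T_1-1$ and zero elsewhere. Fix $\delta>0$ with $\alpha(1/\alpha'+\delta)<1-\ell\delta$. For large $C$, stabilizability gives $\|\zeta\|\le\Gamma\|x_{T_1}\|\le\delta\|g\|$.

Now $v=z-\zeta$ lies in $\mathcal V$, and

$$\alpha\|v\|\le\alpha(1/\alpha'+\delta)\|g\|<(1-\ell\delta)\|g\|\le\|Lv\| .$$

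By the definition of $[v]$, this is equivalent to $\alpha[v]<\|\mathcal Lv\|$. In particular, the linear map $w'\mapsto\mathcal Lv$ from $\mathcal W$ to itself is injective. It is therefore onto. ∎

Call a linear map $\Theta:\mathcal W\to\mathcal V$ *causal* if, for each $T\le s<H$, it sends residuals supported on rows at least $s$ to vectors supported on times greater than $s$. The entry $(\Theta w)_t$ then depends only on $w_{<t}$, which is known once $x_t$ has been observed.

**Lemma 10.** *Assume the conclusion of Lemma 9, and that $\lambda_N(s)>\alpha^2$ for all $s\ge T$. Then there are a causal right inverse $\Theta_{\rm fb}$ of $\mathcal L$ and linear maps $F:\mathbb R^{N-1}\to\ker\mathcal L$ and $G:\mathcal W\to\mathbb R^{N-1}$ such that $\Theta=\Theta_{\rm fb}+FG$ satisfies*

$$[\Theta w]\le\|w\|/\alpha\qquad\text{for all }w\in\mathcal W .$$

*They are constructed from the model, $\mathcal V$ and $\alpha$ alone.*

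*Proof.* Adjoints, pseudoinverses and orthogonality on $\mathcal V$ refer to $[\cdot]$. Let $\mathcal K=\ker\mathcal L$. For $T\le s<H$, define:

- $\mathcal W_s$, the residuals supported on rows at least $s$;
- $\mathcal K_s$, the elements of $\mathcal K$ supported on times greater than $s$;
- $\mathcal N_s=\mathcal K\ominus\mathcal K_s$, with orthogonal projection $P_s$.

The spaces $\mathcal W_s$ decrease from $\mathcal W_T=\mathcal W$. The spaces $\mathcal N_s$ increase to $\mathcal N_{H-1}=\mathcal K$.

The response of the model to $w$ with zero inputs and zero initial state is a causal right inverse of $\mathcal L$. Write it as $\mathcal L^\dagger+X_0$ with $X_0:\mathcal W\to\mathcal K$. Another right inverse $\mathcal L^\dagger+X$ is causal exactly when

$$P_sX=P_sX_0\ \text{ on }\mathcal W_s\qquad\text{for every }s. \tag{4}$$

Fix $w\in\mathcal W_s$. The solutions of $\mathcal Lv=w$ supported on times greater than $s$ form the set $(\mathcal L^\dagger+X_0)w+\mathcal K_s$, and on this set $[v]=\|v\|$. Computing their least squared norm in two ways gives

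$$[\mathcal L^\dagger w]^2+[P_sX_0w]^2=w^TJ_s^{-1}w, \tag{5}$$

where $J_s$ is the matrix of $\mathcal J_s$ on $\mathcal W_s$. Indeed, $J_s$ is the Gram matrix of the submatrix of $L$ with rows at least $s$ and times greater than $s$, and this submatrix has full row rank. Since $\lambda_N(s)>\alpha^2$, the matrix $\alpha^{-2}I-J_s^{-1}$ has at most $N-1$ nonpositive eigenvalues.

By Lemma 9, $\Pi=\alpha^{-2}I-(\mathcal L^\dagger)^*\mathcal L^\dagger$ is positive definite. Consider

$$\mathcal S=\begin{bmatrix}\Pi&X^*\\X&I\end{bmatrix}\qquad\text{on }\mathcal W\oplus\mathcal K .$$

Condition (4) specifies the compression of $\mathcal S$ to each $\mathcal W_s\oplus\mathcal N_s$. By (5), the Schur complement of the identity block in this compression is $\alpha^{-2}I-J_s^{-1}$. So each specified compression has at most $N-1$ nonpositive eigenvalues.

We now fill in the free blocks of $X$. Suppose the compression to $\mathcal W\oplus\mathcal N_s$ has been chosen with at most $N-1$ nonpositive eigenvalues, as is already the case for $s=T$. It overlaps the specified compression to $\mathcal W_{s+1}\oplus\mathcal N_{s+1}$ in $\mathcal W_{s+1}\oplus\mathcal N_s$, where the two agree. The only missing block of $X$ maps $\mathcal W\ominus\mathcal W_{s+1}$ to $\mathcal N_{s+1}\ominus\mathcal N_s$, and (4) leaves it free. Lemma 7 fills it while preserving the eigenvalue count.

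At the end, $X$ satisfies (4), and $\Pi-X^*X$ has at most $N-1$ nonpositive eigenvalues. So $X\Pi^{-1/2}$ has at most $N-1$ singular values that are at least $1$. Deleting those terms from its singular value decomposition gives $X'=X+FG$, with $F$ and $G$ as stated and $X'^*X'\preceq\Pi$. Take $\Theta_{\rm fb}=\mathcal L^\dagger+X$. Then

$$[\Theta w]^2=[\mathcal L^\dagger w]^2+[X'w]^2\le\alpha^{-2}\|w\|^2 .\qquad∎$$

**Proof of Theorem 2.** The feedback in step 3 can be implemented because $\Theta_{\rm fb}$ is causal. The trajectory it produces satisfies

$$z=z^b+Fp+\Theta_{\rm fb}w .$$

To see this, note that both sides have the same inputs. Both lie in $z^b+\mathcal V$, so their states agree up to time $T$. Both have the residual $(Lz^b)_{\ge T}+w$ in the later rows, so their later states agree too.

Put $f'=(f-(L-\Delta)z^b)_{\ge T}$. The rows $t\ge T$ of (1) become

$$w=\mathcal D(Fp+\Theta_{\rm fb}w)+f' .$$

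The matrix $\mathcal D\Theta_{\rm fb}$ is strictly block lower triangular. So for each $p$ this equation has a unique solution $w(p)$. Both $w(p)$ and $z(p)$ are affine in $p$, and the $N$ rollouts determine them. For every $p$, the vector $z(p)$ is a trajectory of the true plant, so replaying its inputs reproduces it.

The solutions of $p=Gw(p)$ correspond one to one with the solutions of

$$w=\mathcal D\Theta w+f' .$$

By (3) and Lemma 10, $\|\mathcal D\Theta\|\le\epsilon/\alpha<1$. There is thus exactly one solution, and $\|w\|\le\|f'\|/(1-\epsilon/\alpha)$. The returned trajectory is $z=z^b+v$ with $v=\Theta w$. Using (3) again,

$$\|v\|^2\le\frac{\alpha^2}{\alpha^2-\epsilon^2}\cdot\frac{\|f'\|^2}{(\alpha-\epsilon)^2}.$$

Write the optimal trajectory as $z^\star=z^b+v^\star$ with $v^\star\in\mathcal V$. Then $f'=((L-\Delta)v^\star)_{\ge T}$, so $\|f'\|\le(\ell+\epsilon)\|v^\star\|$. Hence $\|v\|^2\le K_0\|v^\star\|^2$, where

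$$K_0=\frac{\alpha^2(\ell+\epsilon)^2}{(\alpha+\epsilon)(\alpha-\epsilon)^3}.$$

We have $K_0\ge1$ because $\alpha<\ell$. Since $z^b\perp\mathcal V$, it follows that $\|z\|^2\le K_0\|z^\star\|^2$, and so $V\le\kappa K_0V^\star$. If $N=1$, there is no parameter $p$, and step 3 already produces $z$. ∎

## Appendix D. Lower Bound Results

Suppose $\epsilon>\epsilon_{N_0}$. We will take $N_0=N$ for Theorem 3 and $N_0=1$ for Theorem 5. Choose $\gamma<\epsilon$ larger than every margin that lies below $\epsilon$. Choose $\beta>1$ with $\beta\gamma<\epsilon$, and define $\xi>0$ by

$$\beta^2\gamma^2+2\xi^2=\epsilon^2 .$$

These three numbers do not depend on $N_0$.

By the definition of $\epsilon_{N_0}$, there are times $t_0<t_1<\cdots$, with gaps at least $n+N_0+3$, and $N_0$-dimensional spaces $M_e$ of sequences supported on the rows $[t_e,t_{e+1})$, such that

$$\mathcal J_{t_e}(\mu)\le\gamma^2\|\mu\|^2\qquad\text{for }\mu\in M_e .$$

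We call these intervals of rows *epochs*. For a time-invariant model, all epochs can be translates of one epoch.

For a unit vector $\mu\in M_e$, let $h(\mu)=\beta(L^T\mu)_{>t_e}$. This vector is supported on the times $(t_e,t_{e+1}]$ and has norm at most $\beta\gamma$. For every trajectory $v$, with entries $(x_t,u_t)$,

$$\langle h(\mu),v\rangle=\beta\langle\mu,Lv\rangle+\beta\langle\mu_{t_e},\hat A_{t_e}x_{t_e}+\hat B_{t_e}u_{t_e}\rangle . \tag{6}$$

The last term is determined at time $t_e$. The inputs chosen later in the epoch cannot change it.

We build the plant while simulating the learner. The next lemma amplifies a signal in the current run through a direction that is orthogonal to all earlier runs.

**Lemma 11.** *Suppose a deterministic run $z$ has reached time $t_e$ and chosen $u_{t_e}$. Let $a\in\mathbb R$, and let $E$ be a space of trajectories whose residuals vanish on the rows $[t_e,t_{e+q})$. In each case below, there are a unit vector $\omega$ supported on those rows and a vector $h\perp E$ supported on the times $(t_e,t_{e+q}]$, with $\|h\|\le\beta\gamma$, such that giving the run the residual $a\omega$ on those rows has the stated effect.*

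1. *If $\dim E<N_0$ and $q=1$, then $|\langle h,z\rangle|\ge\beta|a|$.*
2. *If $\dim E\le N$, $\Lambda\ge2$ and $q=\lceil C_1N\log\Lambda\rceil$, then $|\langle h,z\rangle|\ge\sqrt\beta\,|a|$ or $\|z\|\ge\Lambda|a|/\gamma$.*

*Proof.* In case 1, the condition $h(\mu)\perp E$ consists of fewer than $N_0$ linear equations in $\mu$. So some unit $\mu\in M_e$ satisfies it. Take $h=h(\mu)$ and $\omega=\pm\mu$. By (6), $\langle h,z\rangle=\beta(\pm a+y)$, where $y$ is already determined. One of the two signs gives the claim.

In case 2, we may assume $a\ne0$. Choose a unit $\mu^j\in M_{e+j-1}$ for each $j=1,\dots,q$, and take $\omega=q^{-1/2}\sum_j\sigma_j\mu^j$ with signs $\sigma_j$. Define

$$\mathcal Hv=\big(\langle h(\mu^j),v\rangle\big)_{j\le q}\in\mathbb R^q .$$

The vectors $h(\mu^j)$ have disjoint supports, so $\|\mathcal H\|\le\beta\gamma$. By (6), the vector $Y=\sqrt q\,\mathcal Hz/(\beta a)$ equals $\sigma+y$, where $y_j$ depends only on the earlier signs. Choose $\sigma$ by Lemma 8 with $U=\mathcal HE$.

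If $\|Y\|>\Lambda\sqrt q$, then $\|z\|\ge\Lambda|a|/\gamma$, and we take $h=0$. Otherwise, let $r$ be the unit vector along the component of $Y$ orthogonal to $U$, and take $h=\mathcal H^Tr$. Then $h\perp E$, and

$$|\langle h,z\rangle|=\beta|a|\operatorname{dist}(Y,U)/\sqrt q\ge\sqrt\beta\,|a| .\qquad∎$$

**Chains.** Start with a *seed* $h_1\perp E$ supported on times at most $t_e$. Apply Lemma 11 with $a=\langle h_1,z\rangle$ to obtain $\omega_1$ and $h_2$. Apply it again on the following rows with $a=\langle h_2,z\rangle$, and continue for $\lceil2\log\Lambda/\log\beta\rceil$ steps, always in the same case of the lemma.

The resulting residuals are exactly those produced by the operator $\sum_j\omega_jh_j^T$. This operator is causal and vanishes on $E$. If the chain ends at time $s$, then, using $\beta\gamma<\epsilon$,

$$\text{case 1:}\quad\operatorname{dist}(z_{\le s},E_{\le s})\ge\frac{\Lambda}{\epsilon}|\langle h_1,z\rangle|,\qquad\quad\text{case 2:}\quad\|z\|\ge\frac{\Lambda}{\epsilon}|\langle h_1,z\rangle| . \tag{7}$$

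In case 2, either the first alternative holds at every step, or the second occurs for the first time with $|a|\ge|\langle h_1,z\rangle|$. A chain occupies $O(\log\Lambda)$ epochs in case 1 and $O(N\log^2\Lambda)$ epochs in case 2.

A large cost proves nothing unless the plant has a good controller. The last lemma provides one without changing any observed run.

**Lemma 12.** *Let $0\le b_0<\dots<b_p$ be times with gaps at least $n+N+3$. Let $\Delta=\sum_{j=1}^p\omega_jh_j^T$, where the $\omega_j$ are orthonormal, $\omega_j$ is supported on rows at least $b_j$, and $h_j$ is supported on times at most $b_j$. Given trajectories $z^1,\dots,z^{N+1}$, there is a causal $\tilde\Delta$ with these properties:*

- *it agrees with $\Delta$ on the given trajectories, and its rows before $b_1$ are zero;*
- *$\|\tilde\Delta\|^2\le\|\Delta\|^2+\xi^2$;*
- *for every $v$ there is a $v'$ with the same initial state, $(L-\tilde\Delta)v'=Lv$, and $\|v'\|\le(1+\|\Delta\|/\xi)\|v\|$.*

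*Proof.* For each $j$, choose a unit vector $\zeta_j$ that is supported on the times strictly between $b_{j-1}$ and $b_j$, satisfies $L\zeta_j=0$, and is orthogonal to $z^1,\dots,z^{N+1}$. Such a vector exists: there are at least $n+N+2$ free input coordinates, returning the state to zero imposes $n$ equations, and orthogonality imposes $N+1$.

Let $P=\sum_j\zeta_j\zeta_j^T$, and define

$$\tilde\Delta=\Delta(I-P)+\xi\sum_j\omega_j\zeta_j^T .$$

Both $(I-P)h_j$ and $\zeta_j$ are supported on times at most $b_j$, so $\tilde\Delta$ is causal. The first property follows from the choice of the $\zeta_j$. The second follows from $\|\tilde\Delta v\|\le\|\Delta\|\|(I-P)v\|+\xi\|Pv\|$. For the third, take

$$v'=(I-P)v-\xi^{-1}\sum_j\langle h_j,(I-P)v\rangle\,\zeta_j .$$

Then $\tilde\Delta v'=0$ and $Lv'=Lv$, and the initial state is unchanged. The norm bound follows from the orthonormality of the $\omega_j$ and of the $\zeta_j$. ∎

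When $\|\Delta\|\le\epsilon$, Lemma 12 and Assumption 2 show that the plant $\tilde\Delta$ is $\Gamma_0$-stabilizable, with $\Gamma_0=(1+\epsilon/\xi)\hat\Gamma$. The model has a trajectory from $x_0$ whose residual is $\eta$ in row $0$ and zero elsewhere, and whose norm is at most $\|x_0\|+\hat\Gamma(\ell\|x_0\|+\|\eta\|)$. So the optimal cost of $\tilde\Delta$ with this disturbance satisfies

$$V^\star\le C(\|x_0\|^2+\|\eta\|^2). \tag{8}$$

**Proof of Theorem 3.** Take $N_0=N$, and call a rollout *long* if it is longer than $t_i$. The plant will agree with the model in all rows before $t_{i+1}$, so the other rollouts see only the model. We may assume that there are exactly $N$ long rollouts $z^1,\dots,z^N$, by adding unused ones. If one is stopped early, we continue it with zero inputs without showing the result to the learner. Let $z^{N+1}$ be the test run, and put $E_j=\operatorname{span}(z^1,\dots,z^j)$, with $E_0=\{0\}$.

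Fix $\Lambda\ge2$. Starting at $s_0=t_{i+1}$, lay out consecutive segments of rows $[s_{j-1},s_j)$ for $j=1,\dots,N+1$. The first $N$ segments each have room for a chain in case 1, and the last has room for a chain in case 2. All of them fit before $t_{i+m}$ if $m\ge C_2N\log^2\Lambda$, for a suitable constant $C_2$.

*Construction.* We define $\Delta=\Delta^1+\dots+\Delta^{N+1}$, where $\Delta^j$ has nonzero rows only in segment $j$ and vanishes on $E_{j-1}$. The term $\Delta^j$ is chosen during run $j$.

Up to time $s_{j-1}$, run $j$ is driven by the terms already chosen. Once it has selected its input at that time, let

$$\rho_j=\operatorname{dist}\big(z^j_{\le s_{j-1}},\,(E_{j-1})_{\le s_{j-1}}\big).$$

Choose a seed orthogonal to $E_{j-1}$, supported on times at most $s_{j-1}$, with norm at most $\xi/\sqrt{N+1}$, and with inner product $\xi\rho_j/\sqrt{N+1}$ against $z^j$. Let $\Delta^j$ be the operator of the chain from this seed, with $E=E_{j-1}$. Case 1 applies for $j\le N$, because $\dim E_{j-1}<N$. Case 2 applies for $j=N+1$.

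After segment $j$, give run $j$ zero residual. This is consistent with the later terms, since they vanish on $z^j$. It also ensures that earlier runs have zero residual in the current segment, as Lemma 11 requires.

With $\Lambda'=\Lambda\xi/(\epsilon\sqrt{N+1})$, the bounds (7) give

$$\operatorname{dist}\big(z^j_{\le s_j},(E_{j-1})_{\le s_j}\big)\ge\Lambda'\rho_j\quad(j\le N),\qquad\|z^{N+1}\|\ge\Lambda'\rho_{N+1}. \tag{9}$$

*Every combination of rollouts is large.* We claim that for $0\le j\le N$,

$$\Lambda'\|x_0(v)\|\le j\,\|v_{\le s_j}\|\qquad\text{for all }v\in E_j. \tag{10}$$

This is trivial for $j=0$. For the inductive step, let $v\in\theta z^j+E_{j-1}$. Choose $v''\in E_{j-1}$ whose restriction to times at most $s_{j-1}$ is the orthogonal projection of that of $v$ onto $(E_{j-1})_{\le s_{j-1}}$. Then

$$\|v''_{\le s_{j-1}}\|\le\|v_{\le s_j}\|,\qquad\|x_0(v)\|\le\|x_0(v'')\|+|\theta|\rho_j .$$

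The induction hypothesis bounds $\Lambda'\|x_0(v'')\|$ by $(j-1)\|v_{\le s_j}\|$. By (9), $\Lambda'|\theta|\rho_j\le\|v_{\le s_j}\|$. Adding these proves (10).

The same projection argument, applied to $v=z^{N+1}$ with the second part of (9), gives

$$\|z^{N+1}\|\ge\frac{\Lambda'}{N+1}\|x_0\| .$$

*Admissibility.* The vectors $\omega$ of all the chains have disjoint supports. So do the vectors $h$ other than the seeds. The squared norms of the seeds sum to at most $\xi^2$. Hence $\|\Delta\|^2\le\beta^2\gamma^2+\xi^2$.

Apply Lemma 12, with $b_0=t_i$ and with $b_1,b_2,\dots$ the starting times of the steps of the chains. The resulting plant has $\|\tilde\Delta\|\le\epsilon$ and is $\Gamma_0$-stabilizable. Every simulated run is a trajectory of this plant. A causal plant has a unique response to each input sequence, and the learner is deterministic. So on this fixed plant the learner makes exactly the simulated runs.

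By (8) with $\eta=0$, we obtain $V\ge c\Lambda^2V^\star$. Take $\log\Lambda=\sqrt{m/(C_2N)}$. If this is less than $\log2$, the theorem holds for the plant $\Delta=0$ after decreasing $c$. ∎

**Proof of Theorem 5.** Take $N_0=1$. Simulate all rollouts on the model. Extend those longer than $t_i$ to the full horizon with zero inputs, and let $E$ be their span. Then $\dim E\le N$ and $LE=\{0\}$.

Regard $\eta$ as a residual supported on row $0$, and take the seed

$$h_1=\frac{\xi\,L^T\eta}{\ell\|\eta\|}.$$

It has norm at most $\xi$, is supported on times $0$ and $1$, and is orthogonal to $E$. The test run has residual $\eta$ in row $0$, so $\langle h_1,z\rangle=\xi\|\eta\|/\ell$.

Leave the first $q=\lceil C_1N\log\Lambda\rceil$ epochs after $t_i$ unperturbed, and then run one chain in case 2. This fits before $t_{i+m}$ if $m\ge C_2N\log^2\Lambda$, where $C_2$ does not depend on $N$. By (7),

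$$\|z\|\ge\frac{\Lambda\xi}{\epsilon\ell}\|\eta\| .$$

Each group of $q\ge N$ epochs has length at least $N(n+4)\ge n+N+3$. So Lemma 12 applies with $b_0=t_i$. It gives a $\Gamma_0$-stabilizable plant with error at most $\epsilon$ on which all runs are unchanged, and (8) bounds its optimal cost.

Take $\log\Lambda=\sqrt{m/(C_2N)}$. If this is less than $\log2$, use $\Delta=0$, for which $\|z\|\ge\|\eta\|/\ell$. ∎
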